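# On Focal Loss for Well-Specified Softmax Models: Sharp Limits of Classification and Class-Posterior Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

The focal loss is classification-calibrated, and a closed-form transformation turns its risk minimizer into the true class-posterior probability. Both guarantees concern minimization over all functions. We ask what remains of them for a linear softmax model that contains the true posterior. We first prove that both fail for every focusing parameter $\gamma>0$, even with infinite data and arbitrary post-processing. We next determine the size of the failure. As the number of classes $K$ grows, the worst-case ratio of the minimizer's error to the Bayes error is $(1+o(1))K^\gamma/(e\log\log K)$, with or without post-processing. We also find its exact asymptotics as $\gamma$ grows. Finally, for three classes and large $\gamma$, the minimizer can have error tending to one while the Bayes error is $(2/3+o(1))^\gamma$. The base $2/3$ is optimal.

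## 1 Introduction

A loss function is usually judged by its minimizer over all measurable functions, although training takes place within a model. The difference can be large. A convex classification-calibrated loss may select a useless linear classifier when an accurate one exists (Long and Servedio, 2010; Ben-David et al., 2012), and some calibrated multiclass losses fail even on separable data (Long and Servedio, 2013). The cross-entropy loss has a basic safeguard: if a softmax model contains the true class-posterior probability, its risk minimizer finds it.

The focal loss (Lin et al., 2017) is a common replacement for the cross-entropy loss, in part because it often gives good confidence scores (Mukhoti et al., 2020). Charoenphakdee et al. (2021) proved that it is classification-calibrated and that a transformation $\Psi^\gamma$ recovers the posterior from its unrestricted minimizer. Bao and Charoenphakdee (2025) extended such recovery to a family of improper losses, and Shah et al. (2026) described the unrestricted minimizer in detail. Komisarenko and Kull (2024) found that $\Psi^\gamma$ is close to temperature scaling for two classes and numerically less close for more. These results do not tell us whether the focal loss keeps the safeguard above, or what losing it would cost.

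This paper answers both questions:

- In Sec. 3, we characterize the losses in a natural family that keep both guarantees on well-specified softmax models (Thm. 2). The focal loss is not among them (Cor. 3).
- In Sec. 4, we determine the worst-case ratio of the focal minimizer's error to the Bayes error, including the leading constant, for large $K$ and for large $\gamma$ (Thm. 5). This is our main result.
- In Sec. 5, we construct problems with vanishing Bayes error on which the minimizer is almost always wrong (Thm. 7). This requires $K\ge3$, and our noise level has the optimal exponential rate for $K=3$ (Prop. 8).

## 2 Preliminaries

This section fixes the model and recalls the recovery transformation.

### 2.1 Well-specified softmax models

Labels lie in $\{1,\dots,K\}$, and $\eta(x)\in\Delta^K$ is the class-posterior probability vector. We write $\sigma$ for the softmax function and $e_i$ for the $i$-th unit vector. Logarithms are natural.

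**Definition 1 (Softmax problem).** A *softmax problem* is a distribution of $(x,y)$ such that $x$ has bounded support in some $\mathbb R^d$ and $\eta(x)=\sigma(\Theta^*x)$ for some $\Theta^*\in\mathbb R^{K\times d}$.

The learner uses the same model, $q(x)=\sigma(\Theta x)$. Let $\varepsilon=\mathbb E[1-\max_i\eta_i(x)]$ be the Bayes error, and let $\mathrm{err}(\Theta)$ be the error of the rule $\arg\max_i q_i(x)$. The error after the best post-processing is
$$\mathrm{err}_{\rm post}(\Theta)=\inf_g\Pr[g(\sigma(\Theta x))\ne y],$$
where $g$ is any measurable map to labels and may depend on the distribution. The plug-in inequality gives, for every transformation $T:\Delta^K\to\Delta^K$,
$$\mathbb E\|T(\sigma(\Theta x))-\eta(x)\|_1\ \ge\ \mathrm{err}_{\rm post}(\Theta)-\varepsilon.\tag{1}$$
Thus lower bounds on $\mathrm{err}_{\rm post}$ also limit posterior recovery.

### 2.2 Focal loss

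We consider losses $\ell(q_y)$ that depend only on the score of the true class. We call $\ell$ *regular* if it is continuously differentiable, strictly decreasing, and strictly convex on $(0,1)$. The pointwise risk and the risk are
$$W(q;\eta)=\sum_i\eta_i\ell(q_i),\qquad R(\Theta)=\mathbb E\,W(\sigma(\Theta x);\eta(x)).$$
A *minimizer* always means a global minimizer of $R$. Define
$$h=-1/\ell',\qquad \Psi_i(q)=\frac{h(q_i)}{\sum_jh(q_j)}.$$
Then $q$ uniquely minimizes $W(\cdot\,;\Psi(q))$ (see Lem. 10).

The focal loss is $\ell(v)=-(1-v)^\gamma\log v$ with $\gamma>0$. It is regular because its $h$ is positive and strictly increasing (Charoenphakdee et al., 2021, Lem. 14), and its $\Psi$ is their $\Psi^\gamma$. For this loss we write
$$s=\gamma+1,\qquad \varphi(v)=-v\ell'(v)=(1-v)^\gamma\Big(1+\gamma\,\frac{v\log(1/v)}{1-v}\Big).\tag{2}$$

## 3 Focal loss is *not* consistent for well-specified models

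We begin by identifying the losses whose guarantees survive restriction to the model (the proofs for this section are in Appx. A.4).

**Theorem 2.** Let $K\ge3$ and let $\ell$ be regular. The following are equivalent.

1. On every softmax problem, every minimizer is Bayes-optimal.
2. On every softmax problem, every minimizer $\Theta$ admits a map $T$ with $T(\sigma(\Theta x))=\eta(x)$ almost surely.
3. $\ell'(v)=-cv^{-\alpha}$ for some $c,\alpha>0$.

The losses in Item 3 are those for which $\Psi$ is temperature scaling (Guo et al., 2017). They are known as the generalized cross-entropy or $\alpha$-losses (Zhang and Sabuncu, 2018; Sypherd et al., 2022). Thm. 2 resembles the classical uniqueness of the logarithmic score among proper losses of this form (Shuford et al., 1966), but it does not require properness.

Every loss in Item 3 has $\ell'(1)\ne0$. Hence no regular loss with $\ell(v)/\log(1/v)\to0$ as $v\to1$ keeps either guarantee. Changing the shape of the focal factor does not help.

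**Corollary 3.** For every $\gamma>0$ and $K\ge2$, there is a softmax problem on which focal minimizers exist and all satisfy $\mathrm{err}_{\rm post}>\varepsilon$.

## 4 On the worst-case error of the focal risk minimizer

We now measure the inconsistency.

### 4.1 The error ratio grows almost like $K^\gamma$

**Definition 4 (Error ratio).** Let $\rho(\gamma,K)$ be the supremum of $\mathrm{err}(\Theta)/\varepsilon$ over all $K$-class softmax problems and their focal minimizers $\Theta$. Define $\rho_{\rm post}(\gamma,K)$ likewise using $\mathrm{err}_{\rm post}$.

This is a well-specified analogue of the error guarantee of Ben-David et al. (2012). Both ratios equal one for the cross-entropy loss. Our main theorem gives their size for the focal loss (see Appx. A.7 for the proof).

**Theorem 5.**

1. For fixed $\gamma>0$, as $K\to\infty$, both $\rho(\gamma,K)$ and $\rho_{\rm post}(\gamma,K)$ equal
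$$(1+o(1))\,\frac{K^\gamma}{e\log\log K}.$$
2. For fixed $K\ge3$, as $\gamma\to\infty$,
$$\rho(\gamma,K)=(1+o(1))\,\frac{2}{e\log2}\cdot\frac{(2K-2)^\gamma}{\gamma\log(2K-2)},$$
and $\rho_{\rm post}(\gamma,K)\ge(\frac12-o(1))\rho(\gamma,K)$.

The upper bounds hold at every stationary point of $R$. The lower bounds hold with $d=2K$, for all minimizers of the constructed problems.

The factor $K^\gamma$ comes from a conflict between temperatures. Suppose the most probable class has probability $1-a$, with $a$ small. If it has one serious rival, the focal loss prefers roughly the true logits divided by $s$. If $a$ is spread over $K-1$ rivals, that temperature leaves a loss of about $(K-1)^\gamma a$ on the correct class. Inputs of the first kind can fix the temperature while adding almost no Bayes error. The minimizer then relieves inputs of the second kind by misclassifying other, nearly noiseless inputs.

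The lower bounds follow from an explicit inequality, proved in Appx. A.6. Put
$$S(v)=\sup_{v<t\le1}\frac{\ell(v)-\ell(t)}{\log(t/v)},\qquad P_0=\frac{(K-1)^\gamma}{e}-\frac1s.$$

**Proposition 6.** Suppose $P_0>0$. Take an integer $2\le k<K$, and take $v\in(0,1/k)$ and $b\in(0,1)$. Set $m=1-kv$ and
$$\alpha_1=\frac1s\log\frac1b,\qquad \alpha_2=\log\frac mv-\frac1s\log\big((K-k)^\gamma b\big),$$
$$A=(k-1)v\alpha_1+m\alpha_2,\qquad G=S(v)\max\{A,0\}+kbs(\alpha_1+|\alpha_2|).$$
Then
$$\rho(\gamma,K)\ge\frac{1-kb}{G/P_0+kb},\qquad \rho_{\rm post}(\gamma,K)\ge\Big(1-\frac1k\Big)\frac{1-kb}{G/P_0+kb}.$$

### 4.2 Numerical illustration

The ratios are already large at the usual choice $\gamma=2$. Taking $k=2$ and $v=0.49$ in Prop. 6, with $S(v)\le\varphi(v)<0.617$ by Lem. 9, gives the following bounds.

| $K$ | $b$ | $G\le$ | $\rho\ge$ | $\rho_{\rm post}\ge$ |
|---|---|---|---|---|
| 10 | $10^{-3}$ | 0.70 | 38 | 19 |
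| 100 | $10^{-5}$ | 1.14 | 2,900 | 1,450 |
| 1000 | $10^{-7}$ | 1.60 | 210,000 | 105,000 |

## 5 Focal loss can be almost always wrong

A large ratio need not mean a large error. Here we show that the error itself can approach one.

### 5.1 Three classes suffice

The next two results are proved in Appx. A.8 and Appx. A.9.

**Theorem 7.** Fix $K\ge3$ and $\frac{K-1}{2K-3}<r<1$. For all large $\gamma$, there are two softmax problems with $d=2K$ and $\varepsilon\le r^\gamma$ on which focal minimizers exist. As $\gamma\to\infty$, all minimizers satisfy $\mathrm{err}=1-o(1)$ on the first problem and $\mathrm{err}_{\rm post}\ge\frac12-o(1)$ on the second.

**Proposition 8.** Every focal minimizer on a softmax problem satisfies the following.

1. $\mathrm{err}\le 2^\gamma\varepsilon\log_2(e(K-1)/\varepsilon)$.
2. If $K=2$, then $\mathrm{err}\le2\sqrt\varepsilon+2/\gamma$.
3. If $K=3$ and $\varepsilon\le r^\gamma$ for a fixed $r<2/3$, then $\mathrm{err}\to0$ uniformly as $\gamma\to\infty$.

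Thus Thm. 7 has no binary counterpart. Its base $(K-1)/(2K-3)$ is optimal for $K=3$, and it tends to the optimal value $1/2$ as $K\to\infty$.

### 5.2 Discussion

Charoenphakdee et al. (2021) suggested overfitting and insufficient data as reasons why $\Psi^\gamma$ sometimes fails in practice. Our results give a third possible reason, which remains with infinite data. A model can contain $\eta$ without containing $(\Psi^\gamma)^{-1}\circ\eta$, and training can then discard information that no later transformation restores. Applying $(\Psi^\gamma)^{-1}$ before the loss avoids this problem, since the resulting loss is proper (Komisarenko and Kull, 2024).

These are worst-case results. By Prop. 8, Item 1, very large ratios at fixed $\gamma$ require a very small Bayes error. Our upper bounds allow an intercept as a constant feature. The examples for Thms. 2 and 7 also allow one after adding an anchor (Appx. A.2) at $x=0$, whereas those for Thm. 5 use a model without an intercept. We have not determined the ratio for $K=2$.

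## 6 Conclusions

The classification and recovery guarantees of the focal loss do not extend to well-specified softmax models. We found the exact asymptotic cost in both the number of classes and the focusing parameter. For many classes, even the best post-processing leaves the worst-case ratio asymptotically unchanged.

## A Proofs

We identify matrices that differ by adding the same vector to every row, since they define the same model. We specify input distributions by finite measures, since normalization changes neither minimizers nor error ratios.

All constructions use inputs $x=(u,z)\in\mathbb R^K\times\mathbb R^K$. The posterior is $\sigma(u)$, except in Sec. A.8. Let $\Theta^\circ(u,z)=z$, and call $\Theta$ *competitive* if $R(\Theta)\le R(\Theta^\circ)$. Each construction forces all competitive matrices to approach $\Theta^\circ$. They then form a compact set, so minimizers exist and also approach $\Theta^\circ$.

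### Proof index

- Secs. A.1–A.3: Lems. 9–11: basic tools
- Sec. A.4: Thm. 2 and Cor. 3, using Lems. 10 and 11
- Secs. A.5–A.6: Lem. 12 and Prop. 6, using Lems. 9 and 11
- Sec. A.7: Thm. 5, using Lem. 9 and Prop. 6
- Sec. A.8: Thm. 7, using Lems. 9–11
- Sec. A.9: Prop. 8

### A.1 Lem. 9: Bounds for the focal loss

**Lemma 9.** For $v\in(0,1)$:

1. $(1-v)^\gamma\le\varphi(v)\le s(1-v)^\gamma$.
2. $\varphi$ is decreasing on $[1/4,1)$.
3. $\max\{(1-v)^s,\ \log(1/v)-s\}\le\ell(v)\le\min\{((1-v)/v)^s,\ \log(1/v)\}$.
4. $S(v)\le\varphi(v)$ for $v\ge1/4$. For fixed $\gamma$, $S(v)\le1+o(1)$ as $v\to0$.

*Proof.* Items 1 and 3 follow from $1-v\le\log(1/v)\le(1-v)/v$ and $1-(1-v)^\gamma\le sv$.

For Item 2, as computed by Charoenphakdee et al. (2021),
$$\varphi'(v)=\gamma(1-v)^{\gamma-2}(2v-2-\log v+\gamma v\log v).$$
The convex function $2v-2-\log v$ is nonpositive at $1/4$ and at $1$, hence between them.

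For Item 4, the quotient defining $S$ is an average of $\varphi$ over $[v,t]$. This gives the first claim, and it bounds the quotient by $1+o(1)$ when $t\le\sqrt v$. When $t>\sqrt v$, Item 3 bounds it by $1+2s/\log(1/v)$. ∎

### A.2 Lem. 10: Anchors fix the prediction

An *anchor* is an input $(u,z)$ whose posterior is $\Psi(\sigma(z))$. The next lemma is a quantitative form of the known pointwise optimality (Charoenphakdee et al., 2021, Thm. 11; Shah et al., 2026, Thm. 1).

**Lemma 10.** Let $\ell$ be regular, let $q^*$ be interior to $\Delta^K$, and put $\eta=\Psi(q^*)$ and $H=\sum_ih(q_i^*)$. Then $q^*$ uniquely minimizes $W(\cdot\,;\eta)$. If $0<\theta<1-\max_iq_i^*$ and $\|q-q^*\|_1\ge4K\theta$, then
$$W(q;\eta)-W(q^*;\eta)\ge\frac\theta H\min_i\Big(1-\frac{h(q_i^*)}{h(q_i^*+\theta)}\Big).$$

*Proof.* Since $\sum_i(q_i-q_i^*)=0$, the left side equals
$$\frac1H\sum_i\int_{q_i^*}^{q_i}\Big(1-\frac{h(q_i^*)}{h(t)}\Big)dt.$$
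As $h$ is strictly increasing, each integral is positive unless $q_i=q_i^*$. Under the distance assumption, some $i$ has $q_i\ge q_i^*+2\theta$. Keep only the part of that integral over $[q_i^*+\theta,q_i^*+2\theta]$. ∎

### A.3 Lem. 11: Inputs that post-processing cannot separate

Let $u,\bar z\in\mathbb R^K$ with $\bar z_1=\dots=\bar z_k$. Let $J$ be uniform on $\{1,\dots,k\}$, and let $\zeta$ be independent and uniform on a ball centered at $0\in\mathbb R^K$. Let $\pi_J$ exchange coordinates $1$ and $J$. We write $\nu_k(u,\bar z)$ for the law of $(\pi_Ju,\bar z+\zeta)$.

**Lemma 11.** Suppose that $\Pr[y=J\mid J,\zeta]=p$. As $\Theta\to\Theta^\circ$, every rule $g(\sigma(\Theta x))$ has error at least $p(1-1/k-o(1))$ under $\nu_k(u,\bar z)$, uniformly in $g$ and $p$.

*Proof.* Given $J$, the vector $\Theta x$ is uniform on an ellipsoid. All $k$ ellipsoids converge to the same ball around $\bar z$, so these conditional laws have a common limit in total variation. Thus $g$ returns $J$ with probability at most $1/k+o(1)$. The event $y=J$ is independent of $(J,\zeta)$, and the claim follows. ∎

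### A.4 Proof of Thm. 2 and Cor. 3: Consistent losses

*Proof.* Under Item 3, $\Psi(\sigma(z))=\sigma(\alpha z)$. By Lem. 10, $\Theta^*/\alpha$ gives the unique pointwise minimizer at every input. Every minimizer makes the same predictions almost surely, so Items 1 and 2 hold.

For the converse, let $E$ be the linear span of all anchors. It projects onto the whole $z$-space and is invariant under simultaneous permutations of $u$ and $z$. The subspace $E_0=\{u:(u,0)\in E\}$ is permutation-invariant and contains the constant vectors. If it contains a nonconstant vector, then it contains every $e_i-e_j$. Hence there are two cases.

**Case 1: $E_0$ consists of the constant vectors.** Then $E$ determines $u$, up to a constant, as a linear function of $z$ that commutes with permutations. So for some $\alpha$, every anchor satisfies $u=\alpha z$ up to a constant. Equivalently,
$$h(q_i)/q_i^\alpha=h(q_j)/q_j^\alpha\quad\text{for all interior }q\text{ and all }i,j.\tag{3}$$
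For $K\ge3$, any two positive numbers with sum below one occur as coordinates of some $q$. Comparing two arbitrary values with a sufficiently small third value shows that $h(v)/v^\alpha$ is constant. Since $h$ is increasing, $\alpha>0$ and Item 3 holds.

**Case 2: $E_0=\mathbb R^K$.** Then $E=\mathbb R^{2K}$, so there is a basis of anchors. Give each basis vector unit mass and add $\tau\nu_2(u,0)$, where $\sigma_1(u)=0.9$.

The matrix $\Theta^\circ$ is pointwise optimal at every anchor, and $\ell$ is bounded below by convexity. Hence a competitive matrix has excess pointwise risk $O(\tau)$ at every anchor. By Lem. 10, it tends to $\Theta^\circ$ as $\tau\to0$.

By Lem. 11, every post-processed rule then has error at least $0.45-o(1)$ on $\nu_2(u,0)$, where the Bayes error is $0.1$. No rule beats the Bayes rule on the anchors. Thus $\mathrm{err}_{\rm post}>\varepsilon$ for small $\tau$. Item 1 fails, and Item 2 fails by (1). This proves Thm. 2.

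The dichotomy also holds for $K=2$, so for Cor. 3 it suffices to exclude Case 1. For $K\ge3$, the focal $h$ is unbounded near one and is therefore not a power. For $K=2$ and $t=\log(q_1/q_2)\to\infty$, (2) gives
$$\log\big(h(q_1)/h(q_2)\big)=st-\log s+o(1),$$
which contradicts (3). ∎

### A.5 Lem. 12: Steering the minimizer with unit Bayes error

Write $[u;\xi]$ for the input $(u,u/s+\xi)$, and define
$$\Theta_w[u;\xi]=u/s+w\xi,\qquad\text{so that }\Theta_1=\Theta^\circ.$$
Let $R_\mu$ be the focal risk under a measure $\mu$. Assigning competing roles to a few groups of points follows the counterexamples of Long and Servedio (2010). Here the labels must also obey the softmax model.

**Lemma 12.** Fix $K\ge3$ and $\gamma>0$. Let $\mu$ be a finite measure with bounded support such that
$$R_\mu(\Theta_1)-R_\mu(\Theta_w)\le P_0(1-w)\quad\text{for all }w\in[-1,1].\tag{4}$$
There are finitely supported measures $\lambda_L$, with Bayes error mass tending to one, such that all competitive matrices for $\mu+\lambda_L$ tend to $\Theta^\circ$ as $L\to\infty$.

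*Proof.* Constants, including $C$, may depend on $K,\gamma,\mu$ but not on $L$. Put $N=\log L$.

**Step 1: Construction.** For each $i<j$, choose a basis of the hyperplane $\{[u;\xi]:\xi_i=\xi_j\}$ whose members satisfy
$$u_i-u_j=1,\qquad u_i-u_l\ge2\ \ (l\ne i,j),\qquad \max_l\xi_l-\min_l\xi_l\le1/s.$$
Such a basis exists because these vectors contain a relatively open part of the slice $u_i-u_j=1$, which misses the origin. The measure $\lambda_L$ has three kinds of atoms:

- *Pins:* mass $e^L/\sqrt L$ at $Lx$, for each chosen basis vector $x$.
- *Walls:* mass $e^L/\sqrt L$ at each of $L[2e_1;\pm e_1/s]$.
- *Driver:* mass $e^N/(K-1)$ at $[Ne_1;e_1/s]$.

Pins and walls contribute $O(L^{-1/2})$ to the Bayes error. The driver contributes $1-o(1)$.

**Step 2: Costs.** Define the *cost* of a pin as $e^LW-L/s$ and that of a wall as $e^LW$. Up to a term independent of $\Theta$, the total risk is
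$$L^{-1/2}\sum\text{costs}+\text{driver risk}+R_\mu.\tag{5}$$

Under $\Theta_1$, the Bayes class of each pin or wall leads every other logit by at least $L/s$. By Lem. 9, its loss is at most $(K-1)^se^{-L}$. At a pin, label $j$ has probability at most $e^{-L}$ and loss at most $L/s+\log K$. All remaining labels have probability at most $e^{-2L}$ and loss $O(L)$. Hence all costs at $\Theta_1$ are at most $C$.

Now take any $\Theta$, and let $\Delta_i$ be row $i$ of $\Theta-\Theta_0$. At a pin $Lx$, the logit gap between $i$ and $j$ is
$$g=L/s+L(\Delta_i-\Delta_j)x.$$
Put $g^+=\max\{g,0\}$ and $t=g^+-L/s$. We have $1-q_i\ge e^{-g^+}/2$ and $-\log q_j\ge g^+$, so Lem. 9 gives
$$e^LW\ge\eta_i\big(2^{-s}e^{-st}+t+L/s-s\big)\ge\eta_i\big(|t|+L/s-C\big).$$
Since $\eta_i=1-O(e^{-L})$,
$$\text{pin cost}\ge\tfrac L2\min\{|(\Delta_i-\Delta_j)x|,\,1/s\}-C.\tag{6}$$
Similarly, if $g$ is the gap between classes 1 and 2 at a wall, then
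$$\text{wall cost}\ge2^{-s-1}e^{L-sg^+}.\tag{7}$$

**Step 3: Reduction to one parameter.** Let $\Theta$ be competitive. Expression (5) is $O(N)$ at $\Theta_1$, and every cost is at least $-C$. So each cost at $\Theta$ is $O(N\sqrt L)$.

By (6), $\Delta_i-\Delta_j$ is within $O(N/\sqrt L)$ of a functional $[u;\xi]\mapsto w_{ij}(\xi_i-\xi_j)$, where $w_{ij}=w_{ji}$. The three row differences around any triple of classes sum to zero. Hence all $w_{ij}$ agree within $O(N/\sqrt L)$, and for some $w$,
$$\Theta=\Theta_w+O(N/\sqrt L).$$
The wall gaps are now $L(2\pm w)/s+O(N\sqrt L)$, and (7) forces them to be at least $L/s-O(N)$. Thus $|w|\le1+o(1)$.

**Step 4: Identification of $w$.** At the driver, class 1 leads every other logit by $t+o(1)$, where $t=(N+w)/s$. Therefore
$$\ell(q_1)=(1+o(1))\big((K-1)e^{-t}\big)^s,\qquad \ell(q_j)=t+o(1)\quad(j\ge2).$$
The driver risk is thus $N/s+f(w)+o(1)$, where $f(w)=(K-1)^\gamma e^{-w}+w/s$.

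The first term of (5) is at least $-o(1)$ at $\Theta$ and at most $o(1)$ at $\Theta_1$. Every limit point $w\in[-1,1]$ must then satisfy
$$f(w)+R_\mu(\Theta_w)\le f(1)+R_\mu(\Theta_1).$$
But $f$ is strictly convex with $f'(1)=-P_0$, so $f(w)-f(1)>P_0(1-w)$ for $w<1$. By (4), $w=1$. ∎

### A.6 Proof of Prop. 6: Explicit lower bound

*Proof.* Consider the input $(u,\bar z)=[u;\xi]$ given by the coordinatewise logarithms
$$u=\log\Big(1,\underbrace{b,\dots,b}_{k-1},\tfrac b{K-k},\dots,\tfrac b{K-k}\Big),\qquad \bar z=\log\Big(\underbrace{v,\dots,v}_{k},\tfrac m{K-k},\dots,\tfrac m{K-k}\Big).$$
Its Bayes error is at most $kb$. Also, $\xi_j-\xi_1$ equals $\alpha_1$ for $2\le j\le k$ and $\alpha_2$ for $j>k$.

Put $c_j(w)=-\log\sigma_j(u/s+w\xi)$. The function $c_1$ is convex with $c_1'(1)=A$, so $c_1(1)-c_1(w)\le A(1-w)$. By the definition of $S$, moving from $w\le1$ to $1$ increases the loss of label 1 by at most $S(v)\max\{A,0\}(1-w)$.

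The other labels have total probability at most $kb$. They satisfy $|c_j'|\le\alpha_1+|\alpha_2|$, and the derivative of their loss with respect to $c_j$ is $\varphi(q_j)\le s$. Altogether, the pointwise risk increases by at most $G(1-w)$.

Fix $0<M<P_0/G$. The derivative of the pointwise risk in $w$ is jointly continuous in $w$ and the input. So for $w\in[-1,1]$, the bound holds with $P_0/M$ in place of $G$ on a neighborhood of $(u,\bar z)$. By symmetry, it also holds on the permuted neighborhoods. Every measure $\mu$ of mass $M$ supported there satisfies (4).

First let $\mu$ be an atom at $(u,\bar z+\tau e_2)$ with $\tau>0$ small. By Lem. 12, for large $L$ no minimizer predicts class 1 there. Its error mass is at least $M(1-kb)$, while the total Bayes error mass is at most $1+Mkb+o(1)$.

Next let $\mu=M\nu_k(u,\bar z)$ with a small ball. By Lems. 11 and 12, the post-processed error mass is at least $M(1-kb)(1-1/k)-o(1)$, with the same bound on the Bayes error.

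In both cases, let $L\to\infty$ and then $M\uparrow P_0/G$. ∎

### A.7 Proof of Thm. 5: Sharp error ratios

*Proof of the lower bounds.* For Item 1, fix $k$ and apply Prop. 6 with $v=1/\log K$ and $b=(K-k)^{-\gamma}$. Then $A=(1+o(1))\log\log K$ and $kbs(\alpha_1+|\alpha_2|)=o(1)$. Lem. 9 gives $G\le(1+o(1))\log\log K$. Since $kb=O(K^{-\gamma})$,
$$\rho\ge\rho_{\rm post}\ge\Big(1-\frac1k-o(1)\Big)\frac{K^\gamma}{e\log\log K}.$$
As $k$ is arbitrary, the claim follows.

For Item 2, take $k=2$, $v=(1-\gamma^{-2})/2$, and $b=(2K-2)^{-\gamma}$. Then $\alpha_1\to\log(2K-2)$, $\alpha_2=O(\log\gamma)$, and $S(v)\le(1+o(1))\varphi(1/2)$. Hence
$$G\le(\tfrac12+o(1))\,\varphi(1/2)\log(2K-2),\qquad \varphi(1/2)=2^{-\gamma}(1+\gamma\log2).$$
Moreover, $kbP_0=O(2^{-\gamma})$ is negligible compared with this bound on $G$. Prop. 6 gives both claims. ∎

*Proof of the upper bounds.* We average a pointwise inequality against a first-order condition, in the spirit of the local smoothness method of Roughgarden and Schoppmann (2015). Put $P=(K-1)^\gamma/e$ and
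$$\Gamma=\log\log K\ \ \text{(Item 1)},\qquad \Gamma=\tfrac12\varphi(1/2)\log(2K-2)\ \ \text{(Item 2)}.$$
In both regimes $P/\Gamma\to\infty$, and we must show that $\mathrm{err}\le(1+o(1))P\varepsilon/\Gamma$. All error terms below are uniform over problems and inputs.

Let $\Theta$ be stationary and put $\delta_i=\log q_i-\frac1s\log\eta_i$. Differentiating $R$ in the direction $\Theta-\Theta^*/s$ gives $\mathbb ED=0$, where
$$D=\sum_i\eta_i\varphi(q_i)B_i,\qquad B_i=\sum_jq_j(\delta_j-\delta_i).$$
At a given input, label the Bayes class as 1 and put $a=1-\eta_1$ and $v=q_1$. We will find $P'=(1+o(1))P$ such that
$$D+P'a\ge(1-o(1))\,\Gamma\cdot\mathbb 1[\text{the predicted class is not }1].\tag{8}$$
Taking expectations then gives $\mathrm{err}\le\varepsilon+(1+o(1))P\varepsilon/\Gamma$, as required.

**Step 1: The other labels.** Put $\theta=1/(Ks^2)$ and $\Lambda=K^2s^2$. Jensen's inequality gives
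$$\sum_jq_j\delta_j\ge-\log\sum_j\eta_j^{1/s}\ge-\frac\gamma s\log K.$$
Also, $s\delta_i=\log(q_i^s/\eta_i)\le\log\Lambda+q_i^s/(\Lambda\eta_i)$. Set $Q=\gamma\log K+\log\Lambda$. Since $0\le\varphi\le s$,
$$\eta_i\varphi(q_i)B_i\ge-Q\eta_i-q_i^s/\Lambda.$$
Now $\sum_{i\ge2}q_i^s\le(1-v)^s\le\varphi(v)(1-v)$ and $1/\Lambda\le\theta\eta_1$. Summing over $i\ge2$ yields
$$D\ge\eta_1\varphi(v)\big(B_1-\theta(1-v)\big)-Qa.\tag{9}$$

**Step 2: A bound at every input.** Let $p_j=(\eta_j/\eta_1)^{1/s}$ and $Z=\sum_{j\ge2}p_j$. The power mean and log-sum inequalities give
$$Z^s\le\frac{(K-1)^\gamma a}{\eta_1},\qquad B_1=\sum_{j\ge2}q_j\log\frac{q_j}{vp_j}\ge(1-v)\log\frac{1-v}{vZ}.\tag{10}$$
Apply $\log t\le t^s/(es)$ with $t=e^\theta vZ/(1-v)$, and use $\varphi(v)\le s(1-v)^\gamma$. Then (9) and (10) give
$$D\ge-(e^{s\theta}v^sP+Q)a.$$
Set $P'=e^{s\theta}P+Q$, which is $(1+o(1))P$ in both regimes. We obtain
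$$D+P'a\ge(1-v^s)Pa\ge0.\tag{11}$$

**Step 3: Misclassified inputs.** Suppose that class 2 is predicted, so $q_2\ge v$ and $v\le1/2$. If $a\ge2\Gamma/P$, then (11) proves (8). Otherwise,
$$\eta_1=1-o(1),\qquad p_2^s\le4\Gamma/P,\qquad Z^s\le4e\Gamma.$$
By (9), it suffices to show that $\varphi(v)(B_1-\theta)\ge(1-o(1))\Gamma$. Put $m=1-v-q_2$. The log-sum inequality over $j\ge3$ gives
$$B_1\ge q_2\log\frac1{p_2}+m\log\frac m{vZ}.\tag{12}$$

**Case 1: $K\to\infty$.** For some $c=c(\gamma)>0$, (12) gives
$$B_1\ge cq_2\log K+m\log(1/v)-O(\log\Gamma).$$

- If $q_2\ge\Gamma^2/\log K$, then $B_1\ge c\Gamma^2-O(\log\Gamma)$ and $\varphi(v)\ge2^{-\gamma}$.
- Otherwise, $v\le q_2<\Gamma^2/\log K$. Then $m=1-o(1)$, $\varphi(v)\ge1-o(1)$, and $\log(1/v)\ge\Gamma-2\log\Gamma$.

Each alternative gives the required bound.

**Case 2: $\gamma\to\infty$.** Here $p_2\le1/(2K-2)+o(1)$ and $Z\le1/2+o(1)$.

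- If $v\ge1/2-\gamma^{-1/2}$, then $m\le2\gamma^{-1/2}$, and (12) gives $B_1\ge\frac12\log(2K-2)-o(1)$. Lem. 9 gives $\varphi(v)\ge\varphi(1/2)$.
- Otherwise, (10) gives $B_1\ge\frac12\log2-o(1)$, while $\varphi(v)/\Gamma\ge(1/2+\gamma^{-1/2})^\gamma/\Gamma\to\infty$.

Again each alternative suffices, and (8) follows. ∎

### A.8 Proof of Thm. 7: Error tending to one

*Proof.* In this proof, the posterior at $(u,z)$ is $\sigma(\gamma u)$. Define
$$\kappa(g)=\log\frac{e^g+K-2}{K-1}.$$
Since $K\ge3$, this function is strictly convex. As $\kappa(0)=0$, the ratio $\kappa(g)/g$ is strictly increasing for $g>0$. By the assumption on $r$, we can fix $0<g_1<g_2<\log(K-1)$ with $e^{-\kappa(g_1)}<r$. Put $t=\sigma_1(g_2e_1)<1/2$.

For $n=1,2$ and $q=\sigma(g_ne_1)$, Lem. 9 gives
$$\kappa_n:=\frac1\gamma\log\frac{h(q_1)}{h(q_2)}\ \longrightarrow\ \log\frac{1-q_2}{1-q_1}=\kappa(g_n).$$
The $2K$ inputs $(\kappa_ne_i,g_ne_i)$ are anchors. They converge to a basis of $\mathbb R^{2K}$, because $\kappa(g_1)/g_1\ne\kappa(g_2)/g_2$. Give each of them mass $1/\gamma$.

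Fix $t<v'<v<1/2$ and put $\bar z=\log(v,v,\frac{1-2v}{K-2},\dots,\frac{1-2v}{K-2})$. Add a probability measure $\mu$. For the first problem, $\mu$ is an atom at $(e_1,\bar z+\tau e_2)$. For the second, $\mu=\nu_2(e_1,\bar z)$. Choose $\tau>0$ and the ball so small that $\Theta^\circ$ gives the Bayes class a score of at least $v'$ on the support of $\mu$.

The Bayes error is $e^{-\gamma(\kappa(g_1)+o(1))}+O(e^{-\gamma})$, which is at most $r^\gamma$ for large $\gamma$. Moreover,
$$R_\mu(\Theta^\circ)=O\big((1-v')^\gamma+e^{-\gamma}\big)=O\big((1-v')^\gamma\big).$$
A competitive matrix therefore has excess pointwise risk $O(\gamma(1-v')^\gamma)=o((1-t)^\gamma)$ at each anchor.

At an anchor with optimal prediction $q^*$, Lem. 9 gives $H\le(1-t)^{-\gamma}$ and $h(q_i^*)/h(q_i^*+\theta)\le s(1-\theta)^\gamma$. By Lem. 10, for each fixed small $\theta$, a deviation of $4K\theta$ incurs excess risk at least $(\theta-o(1))(1-t)^\gamma$. So the predictions converge at all anchors, and all competitive matrices tend to $\Theta^\circ$.

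After normalization, $\mu$ has mass $1-o(1)$. In the first problem, minimizers predict class 2 on $\mu$, while the label is 1 with probability $1-o(1)$. In the second, Lem. 11 applies with $k=2$ and $p=1-o(1)$. ∎

### A.9 Proof of Prop. 8: Limits on the failure

*Proof.* A mistake implies $q_y\le1/2$. So for any comparison matrix $\Theta'$, a minimizer satisfies
$$\mathrm{err}\le R(\Theta')/\ell(1/2)=2^\gamma R(\Theta')/\log2.\tag{13}$$
At each input, order the classes so that $\eta_1\ge\eta_2\ge\cdots$.

**Item 1.** Take $\Theta'=\Theta^*$. Its focal risk is at most the conditional entropy of the label. By Fano's inequality, this is at most $\varepsilon\log(e(K-1)/\varepsilon)$.

**Item 2.** Take $\Theta'=\Theta^*/\gamma$. Then
$$\eta_1q_2^\gamma=\eta_2q_1^\gamma=\sqrt{\eta_1\eta_2}\,(q_1q_2)^{\gamma/2}\le2^{-\gamma}\sqrt{\eta_2}.$$
Hence $W\le2^{-\gamma}\sqrt{\eta_2}\,\big(2\log2+\gamma^{-1}\log(1/\eta_2)\big)$. Now use $\mathbb E\sqrt{\eta_2}\le\sqrt\varepsilon$ and $\sqrt a\log(1/a)\le2/e$ in (13).

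**Item 3.** Take $\Theta'=\beta\Theta^*/\gamma$ with $\beta=\log2/\log(3/2)\in(1,2)$. Put $t_i=(\eta_i/\eta_1)^{1/\gamma}$ and $t=t_2$, so that $q_i\propto t_i^\beta$.

For fixed $t$, each of the three quantities $t_i(1-q_i)$ increases with $t_3\in(0,t]$. This is immediate for $i=1,2$. For $i=3$, the derivative of its logarithm in $\log t_3$ is $1-\beta q_3>0$. Setting $t_3=t$ gives
$$t_i(1-q_i)\le\psi(t):=\frac{\max\{2t^\beta,\ t(1+t^\beta)\}}{1+2t^\beta}.$$
Both branches of $\psi$ are strictly increasing. For the second, the derivative of its logarithm in $\log t$ is $1-\beta t^\beta/((1+t^\beta)(1+2t^\beta))>0$. Both branches equal $1/2$ at $t=2/3$, where $t^\beta=1/2$. On $[2/3,1]$, both decrease after division by $t$, because $\beta<2\le1+2t^\beta$. Thus $1/2\le\psi(t)\le3t/4$ there.

Since $t_i\log(1/q_i)\le t_i\log(3/t_i^\beta)$ is bounded, $W\le C\psi(t)^{\gamma-1}$ for $\gamma\ge1$ and an absolute constant $C$. Also, $\mathbb Et^\gamma\le3\varepsilon\le3r^\gamma$. Fix $r'\in(r,2/3)$ and split the expectation at $t=r'$ and $t=2/3$. Using Markov's inequality on the middle range,
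$$R(\Theta')\le C\Big(\psi(r')^{\gamma-1}+3(r/r')^\gamma2^{1-\gamma}+6(3r/4)^\gamma\Big)=o(2^{-\gamma}).$$
The claim follows from (13). ∎
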